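# The limits of immunizing conic quadratic representable constraints against implementation errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every nonempty compact convex semialgebraic set $K\subset\mathbb R^n$, the set $K\times\{0\}$ is the robust counterpart of a conic quadratic representable constraint in $2n+1$ variables, with implementation error in the unit ball. This dimension is asymptotically optimal: for some $K$, every closed conic quadratic representable constraint with ellipsoidal error needs at least $2n-\sqrt{12n}$ variables. We also give an explicit conic quadratic representable constraint whose robust counterpart has no semidefinite representation, although only two variables are subject to error. With one such variable this cannot happen. Finally, we show that the robust counterpart of a sum of Euclidean norms with ellipsoidal error need not have a semidefinite representation.

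**Keywords:** conic quadratic representation, design centering, implementation error, robust optimization, semidefinite representation

**JEL Classification:** C61

## 1 Introduction

A central task in Robust Optimization [2] is to write the *Robust Counterpart (RC)* of an uncertain constraint as an explicit conic constraint. Suppose that a decision $x$ must lie in a convex set $C$, but is realized as $x+a$ with an unknown *implementation error* $a\in E$. The RC is then
$$C\ominus E=\{x:\ x+a\in C\quad\forall a\in E\}.$$
Ben-Tal and den Hertog [3] proved that if $C$ is given by one convex quadratic inequality and $E$ is an ellipsoid, then the RC is conic quadratic representable (CQr). For one conic quadratic inequality they obtained a system that is conic quadratic apart from one constraint.

Part of the motivation in [3] comes from problems that become conic quadratic only after auxiliary variables are introduced; see [13]. Such variables are never implemented, so they may depend on the error [10]. For example, the RC of $|x_1|+|x_2|\le1$ for $\|a\|\le\rho$ has safety margin $\sqrt2\rho$, whereas immunizing the constraints $|x_i|\le y_i$ separately gives $2\rho$. It is therefore natural to ask whether the RC of a CQr set is always CQr, or at least semidefinite representable (SDr).

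In this paper we answer this question with four results.

1. Every nonempty compact convex semialgebraic set in $\mathbb R^n$, placed in a coordinate subspace of $\mathbb R^{2n+1}$, is the RC of a CQr convex body for the unit ball (Theorem 5). Conversely, the RC of such a body is always compact, convex and semialgebraic.
2. The dimension $2n+1$ cannot be lowered below $2n-\sqrt{12n}$, even if we allow any closed CQr set, any full-dimensional ellipsoid, and any affine section of the RC (Theorem 12).
3. Errors in two variables can already produce an RC that is not SDr. With errors in one variable the RC remains CQr (Theorem 8).
4. The RC of a sum of Euclidean norms with ellipsoidal error need not be SDr (Theorem 13).

The sets constructed for the first and third results have empty interior. The set in the fourth has nonempty interior, and the result holds for every size of the ellipsoid. All results concern exact representations, and none uses a complexity assumption.

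Earlier work gives positive results for a single inequality. Besides [3], Hildebrand's description of Lorentz-positive maps [12] shows that one conic quadratic inequality with ellipsoidal uncertainty has an SDr counterpart; see [2]. Scheiderer [15] found the first convex semialgebraic sets that are not SDr, and further examples appear in [5, 14]. Obstructions to conic quadratic representability are due to Fawzi [9] and Averkov [1], and sufficient conditions are given in [16, 17].

The closest result on the expressive power of universal quantifiers is that of Bodirsky, Kummer and Thom [5, Proposition 3.12]. They show that some convex semialgebraic sets cannot be defined from linear matrix inequalities (LMIs) without negation, even with unrestricted universal quantifiers. By Theorem 5, one universal quantifier *restricted to a ball* suffices for every compact convex semialgebraic set. There is no conflict, since the restriction involves a negation.

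Section 2 develops the basic construction. Section 3 proves the first and third results, and Section 4 proves the lower bound. Section 5 treats applications, including sums of norms, and Section 6 lists open questions.

## 2 Conic quadratic representable sets

### 2.1 Representability

We write $\mathbb B^N$ for the closed Euclidean unit ball, $h_C(p)=\sup_{x\in C}p^Tx$ for the support function, and $\circ$ for the componentwise product. The cone of positive semidefinite $d\times d$ matrices is $\mathbb S^d_+$, and $\langle A,B\rangle=\operatorname{tr}AB$. Ellipsoids are centered at the origin.

**Definition 1** *A set is CQr if it is a projection of the solution set of finitely many inequalities $\|Ax+b\|\le c^Tx+d$. It is SDr if it is a projection of the solution set of an LMI.*

Every CQr set is SDr. Both classes are closed under affine images, affine preimages, finite intersections and sums. We need the factorization theorem of Gouveia, Parrilo and Thomas [11], in the following form [16, Example 1.5, Corollary 1.9, Remark 2.12].

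**Theorem 2** *Let $C$ be nonempty, closed and SDr, and let $P_C$ be the cone of affine functions that are nonnegative on $C$. Then $P_C$ is SDr, and for some $d$ and $L$ there are semialgebraic maps $A_j:P_C\to\mathbb S^d_+$ and $B_j:C\to\mathbb S^d_+$ such that*
$$f(x)=\sum_{j=1}^L\langle A_j(f),B_j(x)\rangle\qquad\forall f\in P_C,\ x\in C.$$
*If $C$ is CQr, then so is $P_C$, and one can take $d=2$.*

The maps $A_j$ can be taken semialgebraic by the first of the following standard facts [4, 8].

- **(S1)** A semialgebraic family of nonempty sets has a semialgebraic selection.
- **(S2)** A semialgebraic function on an open set is analytic outside the zero set of a nonzero polynomial.
- **(S3)** Injective semialgebraic maps preserve dimension, and $\dim(\overline X\setminus X)<\dim X$ for nonempty semialgebraic $X$.
- **(S4)** A closed semialgebraic set is a finite union of sets of the form $\{p_1\ge0,\dots,p_l\ge0\}$, with polynomials $p_j$.
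- **(S5)** (Łojasiewicz) Let $f,g$ be continuous and semialgebraic on a compact set, with $f=0$ wherever $g=0$. Then $|f|^\kappa\le c|g|$ for some $\kappa,c>0$.
- **(S6)** Let $\psi$ be semialgebraic on $X\times(0,\varepsilon_0)$. Then $X$ has a finite semialgebraic partition such that on each part either $\psi(x,\varepsilon)=0$ for small $\varepsilon$, or $\psi(x,\varepsilon)/\varepsilon^\gamma\to c(x)\ne0$ as $\varepsilon\downarrow0$. These statements are pointwise in $x$, the exponent $\gamma\in\mathbb Q$ depends only on the part, and $c$ is semialgebraic. In particular, a bounded $\psi$ has a semialgebraic pointwise limit.

### 2.2 Coefficients that depend on the error

An implementation error shifts the variables and leaves the coefficients alone. We show that it can nevertheless simulate polynomial uncertainty in the coefficients. The constraints in the next lemma are products of a conic quadratic inequality with linear bounds, as used in [18, 7].

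**Lemma 3** *Let $w\in\mathbb R^m$ with $\|w\|=1$, and let $|\xi|\le R$. Then $v=\xi w$ is the unique solution of*
$$\|Rw+v\|\le R+\xi,\qquad\|Rw-v\|\le R-\xi.\tag{1}$$

**Proof:** Clearly $\xi w$ is a solution. Every solution satisfies
$$R\pm w^Tv=w^T(Rw\pm v)\le\|Rw\pm v\|\le R\pm\xi .$$
Hence $w^Tv=\xi$, and equality holds in the Cauchy–Schwarz inequality. So $v$ is a multiple of $w$, and $v=\xi w$. □

Fix $R\ge1$ and $m\ge1$. For a unit vector $w\in\mathbb R^m$, let $S_w$ be the set of $x\in[-R,R]^n$ for which some $y\in[-R,R]^k$ satisfies
$$(P_w)\qquad\left\|A_i(w)\binom xy+b_i(w)\right\|\le c_i(w)^T\binom xy+d_i(w),\qquad i=1,\dots,l.$$
All entries of $A_i,b_i,c_i,d_i$ are polynomials in $w$.

**Theorem 4** *Suppose that $K=\bigcap_{\|w\|=1}S_w$ is nonempty. Then there is a CQr convex body $C\subset\mathbb R^n\times\mathbb B^m$ such that*
$$C\ominus E=K\times\{0\}\qquad\text{whenever}\qquad\{0\}\times\mathbb B^m\subseteq E\subseteq\mathbb B^{n+m}.$$

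**Proof:** Let $D$ bound the degrees in $(P_w)$. For each coordinate $\xi$ of $(x,y,1)$ and each word $\sigma$ of length at most $D$ over $\{1,\dots,m\}$, introduce a variable $\xi_\sigma\in[-R,R]$, with $\xi_\emptyset=\xi$. For words of length less than $D$, impose (1) on $w$, $\xi_\sigma$ and $v=(\xi_{\sigma1},\dots,\xi_{\sigma m})$. In $(P_w)$, replace each product $\xi w_{i_1}\cdots w_{i_j}$ by $\xi_{i_1\dots i_j}$. Finally, add $\|w\|\le1$.

This is a conic quadratic system with constant coefficients, in which $w$ is a variable. Its projection $G$ onto $(x,w)$ is compact and CQr. By Lemma 3 and induction on the length of $\sigma$,
$$(x,w)\in G\iff x\in S_w\qquad\text{if }\|w\|=1.\tag{2}$$
Since $G$ is convex, it follows that $K\times\mathbb B^m\subseteq G$. Define the compact CQr set
$$C=\{(x,w):\ \exists x'\ \text{with}\ (x',w)\in G,\ \ \|x-x'\|^2+\|w\|^2\le1\}.$$

Let $x\in K$ and $(a,w)\in\mathbb B^{n+m}$. Taking $x'=x$ shows that $(x+a,w)\in C$. Hence $K\times\{0\}\subseteq C\ominus E$, and $C$ has nonempty interior.

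Conversely, let $(x,z)\in C\ominus E$. Then $z+\mathbb B^m\subseteq\mathbb B^m$, so $z=0$. For every unit vector $w$ we have $(x,w)\in C$, which forces $x'=x$. By (2), $x\in S_w$. Hence $x\in K$. □

## 3 Conic quadratic representable constraints with implementation errors

### 3.1 Errors in a ball

To obtain a given set $K$, we let the error select a linear inequality. The inequality is enforced if it is valid for $K$, and otherwise it is relaxed until it becomes valid.

**Theorem 5** *Let $K\subset\mathbb R^n$ be nonempty, compact, convex and semialgebraic. Then there is a CQr convex body $C\subset\mathbb R^n\times\mathbb B^{n+1}$ such that*
$$C\ominus\mathbb B^{2n+1}=C\ominus(\{0\}\times\mathbb B^{n+1})=K\times\{0\}.$$

**Proof:** For a unit vector $w=(w_0,\dots,w_n)$ put
$$\ell_w(x)=w_0+\sum_{i=1}^nw_ix_i,\qquad\nu(w)=\max\Big\{0,\ -\min_{x\in K}\ell_w(x)\Big\}.$$
The function $\nu$ is continuous and semialgebraic. By (S4), its zero set is a finite union of sets
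$$U_i=\{w:\ \|w\|=1,\ p_{ij}(w)\ge0\ \ \forall j\}.$$
On the sphere, $\pi_i=\sum_j\max\{0,-p_{ij}\}$ vanishes exactly on $U_i$, where $\nu$ vanishes too. By (S5) and the boundedness of $\nu$, there are an integer $k\ge1$ and $c>0$ such that $\nu^{2^k}\le c\pi_i$ for all $i$.

Consider the following system in $x,s,\lambda$, imposed for every $i$:
$$\begin{cases}
s_{i0}\ge0,\quad s_{i0}\ge-\ell_w(x)\\
s_{il}^2\le s_{i,l+1},\qquad l=0,\dots,k-1\\
s_{ik}\le-c\sum_j\lambda_{ij}p_{ij}(w)\\
0\le\lambda_{ij}\le1,\qquad\forall j.
\end{cases}$$
It has the form $(P_w)$ with $m=n+1$. Choose $R\ge1$ so that $K\subseteq[-R,R]^n$ and $\nu^{2^l}\le R$ for $0\le l\le k$.

Let $x\in K$. Put $s_{il}=\nu(w)^{2^l}$, and put $\lambda_{ij}=1$ if $p_{ij}(w)<0$ and $\lambda_{ij}=0$ otherwise. This solves the system, so $x\in S_w$ for every $w$.

Let $x\notin K$. By separation there is a unit vector $w$ with $\nu(w)=0$ and $\ell_w(x)<0$. Choose $i$ with $w\in U_i$. The first two lines force $s_{ik}>0$, while the last two force $s_{ik}\le0$. So $x\notin S_w$.

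Hence $K=\bigcap_wS_w$, and Theorem 4 applies. □

The result does not extend to all closed convex semialgebraic sets, even if $C$ is merely required to be closed and CQr. A nonempty RC has the same recession cone as $C$. This cone is dual to the cone of linear parts of the functions in $P_C$, so it is CQr by two applications of Theorem 2. By [9], this excludes $K=\mathbb S^3_+$.

### 3.2 Errors in two variables

If only one variable is subject to error, then $E$ is a segment $[-a,a]$. The RC is $(C-a)\cap(C+a)$, which is CQr whenever $C$ is. Our example for two variables is based on the polynomial
$$\Phi(\theta,y,z)=\|y\|^2+\theta^2\|z\|^2-2\theta\sum_{i=1}^3y_i(z_i-z_{i+1}),\qquad\theta\in\mathbb R,\quad y,z\in(0,\infty)^3,$$
with indices modulo 3.

A *generalized polynomial* on $\mathbb R\times(0,\infty)^k$ is a finite linear combination of monomials $\theta^ju^\gamma$, with $j$ a nonnegative integer and $\gamma\in\mathbb Q^k$. The sign argument in the next proof resembles the classical one for the Horn form; see [5, Example 3.4].

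**Lemma 6** *$\Phi$ is not a sum of squares of generalized polynomials.*

**Proof:** Suppose that $\Phi=\|\sum_j\theta^jF_j(y,z)\|^2$, where the entries of $F_j$ are linear combinations of monomials in $(y,z)$. Comparing powers of $\theta$, from the highest down, gives $F_j=0$ for $j\ge2$ and
$$\|F_0\|=\|y\|,\qquad\|F_1\|=\|z\|,\qquad F_0^TF_1=-\sum_iy_i(z_i-z_{i+1}).$$
A bounded linear combination of monomials $z^\gamma$ is constant, because on each line in logarithmic coordinates it is a bounded sum of real exponentials. Hence $F_0$ depends only on $y$. Likewise, $F_1$ depends only on $z$.

Let $g_i$ and $h_i$ be limit points of $F_0$ and $F_1$ as their arguments tend to the $i$th unit vector. These are unit vectors with $g_i^Th_i=-1$ and $g_i^Th_{i+1}=1$. Thus $h_{i+1}=g_i=-h_i$. Three steps give $h_1=-h_1$, a contradiction. □

The next lemma passes from semialgebraic functions to generalized polynomials. It combines expansion at a generic point, as in [15], with rational exponents, as in [5].

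**Lemma 7** *Let $V$ be a finite-dimensional space of semialgebraic functions on $(-1,1)\times(0,\infty)^k$, and let $\Psi$ be a function on $\mathbb R\times(0,\infty)^k$. Suppose that*
$$(t,u)\mapsto\Psi\Big(\frac{t-\tau}{\eta},\frac{u_1}{\varepsilon_1},\dots,\frac{u_k}{\varepsilon_k}\Big)$$
*is a sum of squares of elements of $V$ for all $\tau\in(-1,1)$, $\eta>0$ and $\varepsilon\in(0,\infty)^k$. Then $\Psi$ is a sum of squares of generalized polynomials.*

**Proof:** Say that a property of $\varepsilon$ holds *eventually* if it holds for all sufficiently small $\varepsilon_1$, all $\varepsilon_2$ sufficiently small in terms of $\varepsilon_1$, and so on. When $\eta$ is present, it comes last. This defines a filter, along which all limits below are taken. The filter is invariant under $\varepsilon\mapsto\varepsilon\circ u$ for fixed $u>0$.

By induction on $k$, every semialgebraic set or its complement contains $\varepsilon$ eventually, and a semialgebraic set that does so has dimension $k$. By $k$ applications of (S6), a semialgebraic function $\psi(\varepsilon)$ either vanishes eventually, or satisfies $\psi(\varepsilon)/\varepsilon^\gamma\to c\ne0$ for some $\gamma\in\mathbb Q^k$.

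By (S2), the functions in $V$ are analytic outside the zero set of a nonzero polynomial $P(t,u)$. Fix $\tau\in(-1,1)$ with $P(\tau,\cdot)\not\equiv0$. One of the finitely many connected components of $\{u>0:P(\tau,u)\ne0\}$ contains $\varepsilon$ eventually. Call it $W$.

For $\varphi\in V$ and $u\in W$, let $\varphi_j(u)$ be the $j$th Taylor coefficient of $\varphi(\cdot,u)$ at $\tau$. The function $\varphi_j$ is semialgebraic and analytic on $W$. If it vanishes eventually, it therefore vanishes on all of $W$. We distinguish two cases.

- **Case I:** all $\varphi_j$ vanish on $W$. We call $\varphi$ *null*. For each fixed $(\theta,u)$ we then have $\varphi(\tau+\eta\theta,\varepsilon\circ u)=0$ eventually.
- **Case II:** there is a least $j$ with $\varphi_j\not\equiv0$. Then $\varphi_j(\varepsilon)/\varepsilon^\gamma\to c\ne0$ for some $\gamma$, and we call $(j,\gamma)$ the *order* of $\varphi$. For each fixed $(\theta,u)$,
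$$\frac{\varphi(\tau+\eta\theta,\varepsilon\circ u)}{\eta^j\varepsilon^\gamma}\longrightarrow c\,\theta^ju^\gamma.\tag{3}$$

Compare orders lexicographically in $(j,\gamma_k,\dots,\gamma_1)$. Functions of distinct orders are linearly independent, so only finitely many orders occur. For each of them choose one function with $c=1$. Subtracting a suitable multiple of it from a function of the same order raises the order or gives a null function. Hence the chosen functions, together with a basis of the null functions, span $V$.

Let $b$ be the vector of left-hand sides of (3) for the chosen functions, and let $M(\theta,u)$ be its limit. By the hypothesis and Case I, there are matrices $Q(\varepsilon,\eta)\succeq0$ such that, for each fixed $(\theta,u)$,
$$\Psi(\theta,u)=b^TQ(\varepsilon,\eta)\,b\qquad\text{eventually}.$$
The entries of $M$ are distinct monomials, so the values of $M$ at finitely many suitable points form a basis. Evaluating at these points shows that $Q(\varepsilon,\eta)$ is eventually bounded. It therefore has a cluster point $Q^*\succeq0$ along the filter, and $\Psi=M^TQ^*M$ everywhere. □

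**Theorem 8** *There is a CQr convex body $C\subset\mathbb R^{26}$ such that $C\ominus(\{0\}\times\mathbb B^2)$ is not SDr.*

**Proof:** For $i=1,2,3$, take a number $a_i$, a polynomial $c_i(t)$ of degree at most two, and polynomials $p_i(t),q_i(t)$ of degree at most one. Let $x\in\mathbb R^{24}$ list their coefficients. With $m=2$, $R=4$ and $t=w_1$, let $(P_w)$ be the system
$$\begin{cases}
\alpha_i+\alpha_i'\le a_i,&\beta_i+\beta_i'\le c_i(t)\\
p_i(t)\le s_i,&s_i^2\le\alpha_i\beta_i\\
q_i(t)\le s_i',&(s_i')^2\le\alpha_i'\beta_{i+1}'
\end{cases}\qquad i=1,2,3,$$
with nonnegative auxiliary variables $\alpha,\alpha',\beta,\beta',s,s'$. By Theorem 4, it suffices to show that the compact set $K=\bigcap_wS_w$, which contains $0$, is not SDr.

For $|t|\le1$ and $y,z>0$, the linear function
$$f_{t,y,z}(x)=\sum_i\big(a_iy_i^2+c_i(t)z_i^2-2p_i(t)y_iz_i-2q_i(t)y_iz_{i+1}\big)$$
is nonnegative on $K$. Indeed, it is at least
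$$\sum_i(\alpha_iy_i^2+\beta_iz_i^2-2s_iy_iz_i)+\sum_i(\alpha_i'y_i^2+\beta_{i+1}'z_{i+1}^2-2s_i'y_iz_{i+1})\ge0.$$

For $|\tau|\le1$ and $\lambda,\mu\in(0,1]^3$, define a point $x$ by
$$a_i=\lambda_i^2,\quad c_i(t)=\mu_i^2(t-\tau)^2,\quad p_i(t)=\lambda_i\mu_i(t-\tau),\quad q_i(t)=-\lambda_i\mu_{i+1}(t-\tau).$$
This point lies in $K$. For $t\ge\tau$, take $(\alpha_i,\beta_i,s_i)=(a_i,c_i(t),p_i(t))$ and set the primed variables to zero. For $t\le\tau$, take $(\alpha_i',\beta_i',s_i')=(a_i,c_i(t),q_i(t))$ and set the others to zero. At this point,
$$f_{t,y,z}(x)=\Phi(t-\tau,\lambda\circ y,\mu\circ z).\tag{4}$$

Suppose that $K$ is SDr. By Theorem 2,
$$f_{t,y,z}(x)=\sum_j\big\|A_j(f_{t,y,z})^{1/2}B_j(x)^{1/2}\big\|_F^2 .$$
Let $V$ be the span of the entries of the matrices $A_j(f_{t,y,z})^{1/2}$, as functions of $(t,y,z)$. Then (4) is a sum of squares of elements of $V$. Since $\Phi$ is homogeneous in $(y,z)$, this holds for all $\lambda,\mu>0$. Moreover, $\Phi(\theta/\eta,y,z)=\Phi(\theta,y,z/\eta)$. So $\Phi$ satisfies the hypothesis of Lemma 7, which contradicts Lemma 6. □

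## 4 A lower bound on the dimension

In this section we show that almost all of the $n+1$ additional variables in Theorem 5 are necessary. No limit is placed on the number of constraints or auxiliary variables in the representation of $C$.

We use a set of the form $K=F+\mathbb B^n$. Each normal of $K$ must extend, approximately, to a normal of $C$. If there are few additional coordinates, they are constant on a large family of these normals. On that family the curvature of the error set is negligible, and a representation of $C$ yields an impossible factorization for $F$. We need three lemmas.

**Lemma 9** *Let $K=F+\mathbb B^n$, with $F$ nonempty, compact and convex. Let $C\subseteq\mathbb R^{n+m}$ be closed and convex, let $E$ be nonempty and compact, and suppose that $K=\{x:(x,0)\in C\ominus E\}$. Then for all $\bar u\ne0$ and $\delta>0$ there is $p=(u,s)\in\mathbb R^n\times\mathbb R^m$ with*
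$$\|u-\bar u\|\le\delta,\qquad0\le h_C(p)-h_K(u)-h_E(p)\le\delta.$$

**Proof:** The inequality $h_C(p)\ge h_K(u)+h_E(p)$ holds for every $p$, since $(K\times\{0\})+E\subseteq C$.

By homogeneity, assume $\|\bar u\|=1$. Let $\xi$ maximize $\bar u^T\xi$ over $F$. For $\sigma>0$, the point $x=\xi+(1+\sigma)\bar u$ is not in $K$. Strict separation of a point of $(x,0)+E$ from $C$ gives $p=(u,s)$ with
$$h_K(u)+h_E(p)\le h_C(p)<u^Tx+h_E(p).$$
So $u\ne0$, and we normalize $\|u\|=1$. From $u^T\xi+1\le h_K(u)<u^Tx$ we get $(1+\sigma)u^T\bar u>1$, and hence $\|u-\bar u\|^2<2\sigma$. Also $u^Tx\le h_K(u)+\sigma$. Now take $\sigma$ small. □

**Lemma 10** *Let $s:(0,1)^k\times(0,1)\to\mathbb R^m$ be semialgebraic, with $m<k$. Then there are a nonempty open box $\Omega\subset\mathbb R^{k-m}$, a number $\varepsilon_0>0$, and a semialgebraic map $Z:\Omega\times(0,\varepsilon_0)\to(0,1)^k$ such that $s(Z(\omega,\varepsilon),\varepsilon)$ does not depend on $\omega$, and $k-m$ fixed coordinates of $Z(\omega,\varepsilon)$ form the vector $\omega$.*

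**Proof:** By (S2), there is a relatively closed semialgebraic set $\Sigma\subset(0,1)^{k+1}$ of dimension at most $k$ with the following property. On each component of its complement, $s$ is analytic, its Jacobian with respect to the first $k$ variables has constant rank $j\le m$, and one fixed $j\times j$ minor has the largest absolute value.

By (S3), the set of $Z$ with $(Z,0)\in\overline\Sigma$ has dimension less than $k$. Hence there are $\varepsilon_0>0$ and an open cube $Q\subset(0,1)^k$, with center $Z_0$ and half-side $\lambda$, such that $Q\times(0,\varepsilon_0)$ lies in one component. Call the coordinates of the distinguished minor basic.

Fix $\varepsilon<\varepsilon_0$ and $\delta\in\mathbb R^{k-j}$. At each point of $Q$, the kernel of the Jacobian contains exactly one vector with nonbasic part $\delta$. This defines an analytic vector field. By Cramer's rule and the choice of the minor, its coordinates are bounded by $\|\delta\|_1$.

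If $\|\delta\|_1<\lambda$, the trajectory from $Z_0$ stays in $Q$ for unit time. Along it $s$ is constant, and the nonbasic coordinates change by $\delta$. Choose $k-m$ of the nonbasic coordinates, let $\Omega$ be a small box around their values at $Z_0$, and apply (S1). □

The third lemma is a variant of the rescaling of Briët, Dadush and Pokutta [6].

**Lemma 11** *Let $\mathcal A,\mathcal B\subseteq\mathbb S^2_+$ be nonempty, with $\langle A,B\rangle\le c$ for all $A\in\mathcal A$ and $B\in\mathcal B$. Then there are $2\times2$ matrices $P,Q$ such that, for all such $A$ and $B$,*
$$\langle PAP^T,QBQ^T\rangle=\langle A,B\rangle,\qquad\operatorname{tr}PAP^T\le2,\qquad\operatorname{tr}QBQ^T\le c.$$

**Proof:** If one family has a common nonzero kernel vector, compress both families to its orthogonal complement. This preserves the inner products. Repeat as long as possible. If the dimension reaches zero, take $P=Q=0$.

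Otherwise both convex hulls contain positive definite matrices, so $\mathcal A$ is bounded. Let $\bar A$ maximize the determinant on its closed convex hull. The optimality condition gives $\operatorname{tr}\bar A^{-1}A\le2$, and we also have $\langle\bar A,B\rangle\le c$. Take $P=\bar A^{-1/2}$ and $Q=\bar A^{1/2}$, composed with the compression and padded with zeros. □

**Theorem 12** *For every $n\ge1$ there is an SDr convex body $K\subset\mathbb R^n$ with the following property. Let $C\subseteq\mathbb R^{n+m}$ be closed and CQr, and let $E$ be a full-dimensional ellipsoid or $\{0\}\times\mathbb B^m$. If*
$$K=\{x:\ (x,0)\in C\ominus E\},$$
*then $n+m\ge2n-\sqrt{12n}$.*

For full-dimensional ellipsoids, an affine change of coordinates extends this to every affine section of the RC.

**Proof:** For $n\le12$ there is nothing to prove. For $n>12$, put $r=\lceil\sqrt{n/3}\,\rceil$ and $q=\lfloor n/r\rfloor-2$. Then
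$$(r-1)q\ge n-\frac nr-3(r-1)\ge n-\sqrt{12n}>0.$$
We construct $K$ such that $m\ge(r-1)q$.

**Step 1: the set $K$.** Let $k=rq$, and identify $\mathbb R^k$ with the polynomial maps $Z:\mathbb R\to\mathbb R^q$ of degree less than $r$. Let $v(Z)\in\mathbb R^d$ list the coefficients of $Z(\tau)$ and of $\|Z(\tau)\|^2$. Here $d=rq+2r-1\le n-1$.

The coordinates of $v$ involve disjoint sets of nonconstant monomials, so the convex hull of $v(\mathbb R^k)$ has nonempty interior. Translate $v$ so that the origin is an interior point, and put
$$F=\{\xi\in\mathbb R^d:\ v(Z)^T\xi\le1\quad\forall Z\in\mathbb R^k\}.$$
This set is compact. It is given by an LMI, since it expresses the nonnegativity of a quadratic function of $Z$.

For $\tau\in\mathbb R$ and $b\in\mathbb R^q$, the function $\|Z(\tau)-b\|^2$ is a nonzero, nonnegative affine function of $v(Z)$. This affine function is positive at the origin. Hence
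$$\|Z(\tau)-b\|^2=\kappa(\tau,b)\big(1-v(Z)^T\xi(\tau,b)\big),\qquad\kappa(\tau,b)>0,\quad\xi(\tau,b)\in F.\tag{5}$$
Taking $b=Z(\tau)$ shows that $h_F(v(Z))=1$.

Regard $\mathbb R^d$ as the span of the first $d$ unit vectors of $\mathbb R^n$, and let $e$ be the last unit vector. Put $K=F+\mathbb B^n$. Suppose that $C$ and $E$ are as in the theorem and that $m<(r-1)q$, that is, $k-m>q$.

**Step 2: normals with equal additional coordinates.** For $Z\in(0,1)^k$ and $\varepsilon\in(0,1)$, apply Lemma 9 with $\bar u=e+\varepsilon v(Z)$ and $\delta=\varepsilon^2$. By (S1), the resulting $(u,s)$ can be chosen semialgebraically in $(Z,\varepsilon)$. Apply Lemma 10 to $s$. At $Z=Z(\omega,\varepsilon)$ the chosen vector has the form
$$p=p(\omega,\varepsilon)=(u(\omega,\varepsilon),s_\varepsilon).$$

Let $p_\varepsilon=(e,s_\varepsilon)$, and choose semialgebraically a maximizer $a_\varepsilon$ of $p_\varepsilon^Ta$ over $E$. Then
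$$h_E(p)=p^Ta_\varepsilon+O(\varepsilon^2).\tag{6}$$
For $E=\{0\}\times\mathbb B^m$ this holds without error term. For a full-dimensional ellipsoid it is Taylor's formula at $p_\varepsilon$. Indeed, $a_\varepsilon=\nabla h_E(p_\varepsilon)$, $\|p_\varepsilon\|\ge1$, $\|p-p_\varepsilon\|=O(\varepsilon)$, and the Hessian of $h_E$ is bounded outside the ball of radius $1/2$. No bound on $s_\varepsilon$ is needed.

For $\xi\in F$, the point $X(\xi,\varepsilon)=(\xi+e,0)+a_\varepsilon$ lies in $C$. Also $h_K(u)=1+\varepsilon+O(\varepsilon^2)$. Lemma 9 and (6) now give, uniformly in $\omega$ and $\xi$,
$$\begin{aligned}
h_C(p)-p^TX(\xi,\varepsilon)&=h_K(u)-u^T(\xi+e)+O(\varepsilon^2)\\
&=\varepsilon\big(1-v(Z(\omega,\varepsilon))^T\xi\big)+O(\varepsilon^2).
\end{aligned}$$

**Step 3: passage to the limit.** Apply Theorem 2 to the functions $X\mapsto h_C(p)-p^TX$, and divide by $\varepsilon$. We obtain
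$$1-v(Z(\omega,\varepsilon))^T\xi+O(\varepsilon)=\sum_{j=1}^L\langle A_j(\omega,\varepsilon),B_j(\xi,\varepsilon)\rangle,$$
with semialgebraic maps into $\mathbb S^2_+$.

The terms on the right are nonnegative, and their sum is uniformly bounded. Apply Lemma 11 for each $j$ and $\varepsilon$, and choose its matrices semialgebraically in $\varepsilon$. This makes all $A_j$ and $B_j$ bounded. By (S6) we may let $\varepsilon\downarrow0$:
$$1-v(Z_\omega)^T\xi=\sum_{j=1}^L\langle A_j(\omega),B_j(\xi)\rangle\qquad\forall\omega\in\Omega,\ \xi\in F.\tag{7}$$
Here $Z_\omega=\lim_{\varepsilon\downarrow0}Z(\omega,\varepsilon)$, and all maps are semialgebraic. The map $\omega\mapsto Z_\omega$ is injective, because $k-m$ of its coordinates form $\omega$. Shrink $\Omega$ to an open box on which each $A_j$ has constant rank.

**Step 4: the zeros of (7).** As in [9], we use the rigidity of orthogonality in $\mathbb S^2_+$. Let $T=\{1,\dots,r2^L\}$. For $\tau\in T$, consider the map $\omega\mapsto Z_\omega(\tau)\in\mathbb R^q$. By (S3), the points of $\Omega$ that are alone in their fiber form a set of dimension at most $q$. Since $\dim\Omega>q$, there is $\omega_0$ such that each set
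$$N_\tau=\{\omega\in\Omega:\ Z_\omega(\tau)=Z_{\omega_0}(\tau)\},\qquad\tau\in T,$$
contains a point other than $\omega_0$.

Put $\xi_\tau=\xi(\tau,Z_{\omega_0}(\tau))$ and $J_\tau=\{j:B_j(\xi_\tau)\ne0\}$. By (5) and (7), $\omega\in N_\tau$ if and only if $\langle A_j(\omega),B_j(\xi_\tau)\rangle=0$ for all $j\in J_\tau$.

In particular, $A_j(\omega_0)$ is singular for $j\in J_\tau$. If it is zero, then $A_j$ vanishes on $\Omega$. If it has rank one, then its kernel is the range of $B_j(\xi_\tau)$. Since the ranks are constant, it follows that
$$N_\tau=\{\omega\in\Omega:\ \ker A_j(\omega)=\ker A_j(\omega_0)\quad\forall j\in J_\tau\}.$$

Thus $N_\tau$ depends only on $J_\tau$. There are at most $2^L$ such index sets, so $r$ of the sets $N_\tau$ coincide. Choose $\omega_1\ne\omega_0$ in this common set. Then $Z_{\omega_1}-Z_{\omega_0}$ has degree less than $r$ and has $r$ zeros, so it vanishes. This contradicts injectivity. □

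## 5 Applications

We draw consequences for three classes of problems.

**Design centering.** The body $C$ in Theorem 5 contains a unit ball and lies in $\mathbb R^n\times\mathbb B^{n+1}$. Its largest inscribed balls therefore have radius one, and their centers form $K\times\{0\}$. So every nonempty compact convex semialgebraic set occurs as the set of optimal design centers for CQr specifications with a spherical tolerance region.

**Adjustable robust counterpart.** The set $G$ in the proof of Theorem 4 satisfies
$$K=\{x:\ (x,w)\in G\quad\forall w\in\mathbb B^m\}.$$
This is the feasible set of a two-stage conic quadratic problem with fixed recourse, in which the uncertainty $w$ enters only the constant terms, and does so affinely. Every nonempty compact convex semialgebraic set in $\mathbb R^n$ arises in this way with $m=n+1$. A set that is not SDr arises already with $m=2$.

**Sums of norms.** This is one of the standard CQr models in [13]. Its RC is
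$$(RS)\qquad\sum_{i=0}^k\|x_i+a_i\|\le t\qquad\forall a:\ a^TAa\le\rho^2,$$
where $x_i,a_i\in\mathbb R^D$ and $A\succ0$.

**Theorem 13** *There are $k$ and $A\succ0$, with $D=35$, such that for every $\rho>0$ the set of solutions $(x,t)$ of $(RS)$ is not SDr.*

**Proof:** Identify $\mathbb R^{35}$ isometrically with the symmetric tensors of order four on $\mathbb R^4$. The tensors $c\,\zeta^{\otimes4}$, with $c\in\mathbb R$ and $\zeta\in\mathbb R^4$, are the common zeros of the $2\times2$ minors of the $4\times64$ flattening. Write these quadratic forms as $z^TQ_iz$, $i=1,\dots,k$, scaled so that $I+Q_i\succ0$.

Put $M_0=I$ and $M_i=(I+Q_i)^{1/2}$. Let $\Pi$ be the orthogonal projector onto
$$\Lambda=\{(M_0z,\dots,M_kz):\ z\in\mathbb R^{35}\},$$
and define $A$ by $A^{-1}=\frac12(I+\Pi)$. The solution set of $(RS)$ is the epigraph of
$$\varphi(x)=\max\Big\{u^Tx+\rho\sqrt{u^TA^{-1}u}:\ \|u_i\|\le1\ \ \forall i\Big\}.$$

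For feasible $u$ we have $u^TA^{-1}u\le k+1$, with equality exactly when $u\in\Lambda$ and all $\|u_i\|=1$. This means that $u_i=M_iz$ for all $i$, where $z=\pm\zeta^{\otimes4}$ and $\|\zeta\|=1$. The subdifferential $\partial\varphi(0)$ is the convex hull of these maximizers.

Suppose that the epigraph is SDr. A vector $g$ lies in $\partial\varphi(0)$ exactly when $t-\varphi(0)-g^Tx$ is nonnegative on the epigraph. By Theorem 2, $\partial\varphi(0)$ is SDr. So is its projection onto the block $u_0$, which is $\operatorname{conv}\{\pm\zeta^{\otimes4}:\|\zeta\|=1\}$.

Intersect this projection with the hyperplane on which the linear function $\zeta^{\otimes4}\mapsto\|\zeta\|^4$ equals one. We find that $\operatorname{conv}\{\zeta^{\otimes4}:\|\zeta\|=1\}$ is SDr. By Theorem 2 again, the cone of nonnegative quartic forms in four variables is SDr.

However, Scheiderer [15, Corollary 4.25] proved that the cone of nonnegative forms of a given degree is not SDr whenever it differs from the cone of sums of squares. By Hilbert's theorem, the two cones differ for quartics in four variables. This is a contradiction. □

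## 6 Concluding remarks

The exact reformulation in [3] cannot be extended from quadratic inequalities to CQr constraints, even if LMIs of arbitrary size are allowed. Up to embedding, the nonempty robust counterparts of CQr bodies for errors in a ball are precisely the nonempty compact convex semialgebraic sets. The least dimension $N(n)$ that suffices for all such sets in $\mathbb R^n$ satisfies
$$2n-\sqrt{12n}\le N(n)\le2n+1.$$

Two questions are left open. The first is whether $2n-N(n)$ is bounded. The second is the smallest number of norms for which $(RS)$ can fail to be SDr. One norm gives an SDr set, and Theorem 13 does not settle the case of two.
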